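# Exact approximation exponents of adaptive hinging hyperplanes for smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the approximation rate of the adaptive hinging hyperplanes (AHH) model is determined and compared with that of the efficient hinging hyperplanes (EHH) neural network, which keeps only increasing hinges. Let $f$ be a function on $[0,1]^n$ with ANOVA interaction order $d$ and $\max\{d,2\}+2$ continuous derivatives. For $d\ge3$, the best error with $M$ basis functions is proved to have exact order $M^{-d/(d-1)}$ in every $L^p$ norm. The lower bound persists when the hinges are replaced by arbitrary continuous unimodal functions. For $d\le 2$ and $f$ not affine, the uniform error has order $M^{-2}$ if $f$ is a sum of univariate $C^2$ functions of the $x_i$ and the $x_i\pm x_j$. Otherwise it lies between constant multiples of $M^{-2}(\log M)^{3/2}$ and $M^{-2}(\log M)^3$. A logarithm is therefore unavoidable, although its exact power is left open. As a consequence, for $C^{n+2}$ functions of $n\ge3$ variables, an EHH network that receives the single extra input $1-x_n$ attains the rate $M^{-n/(n-1)}$. Without that input, this rate is out of reach even for some polynomials.

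## 1 Introduction

In black-box identification, the next output of a dynamic system is modelled as an unknown function $f$ of past inputs and outputs. Whatever the training method, the accuracy is limited by the distance from $f$ to the models of the permitted size. It is therefore important to know how fast this distance decreases as the model grows.

The hinging hyperplanes (HH) model [2] and its generalization [11] are piecewise linear (PWL) models whose hinges have arbitrary directions. The AHH model [12] uses minima of univariate hinges instead, so that the interactions among the regressors can be read from the basis functions. Xu, Tao, Li, Xi, Suykens and Wang [13] arranged such minima in a network, called EHH, and kept only the increasing hinges. They observed that an AHH model need not have an equivalent EHH network, and showed that universal approximation nevertheless survives. Their proof interpolates on the simplicial grid of [7]. For a smooth function of $n$ variables, this gives an error $O(M^{-2/n})$ with $M$ neurons.

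Two questions remain. How far can this rate be improved, and is anything lost by discarding the decreasing hinges? For $f\in C^{n+2}$ and $n\ge3$, we obtain the following answers.

- The rate $M^{-n/(n-1)}$ is attainable, with decreasing hinges in one variable only (Theorem 1).
- If $f$ has an interaction of order $n$, no sum of $M$ weighted minima of unimodal univariate functions has a better rate (Theorem 2).
- Increasing hinges alone do not attain this rate in general (Corollary 1).

In two variables the exponent is $2$, but a logarithmic loss occurs unless $f$ is a sum of four ridge functions in fixed directions (Theorem 3). Together these results give the exponent for every sufficiently smooth function (Theorem 4).

We know of no earlier matching bounds for the AHH model. For hinges with free directions, Breiman [2] proved the $L^2$ rate $M^{-1/2}$, and Siegel and Xu [9] reached $M^{-2}$, up to a logarithm, under stronger Fourier conditions. These results do not apply here, because the creases of an AHH model have only $n^2$ possible directions. Approximation by translates of a fixed kernel is studied in [4,5] for other kernels.

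Several of our tools are borrowed. The plan of approximating one generator of a multilevel expansion, and then dividing the budget among its copies, follows DeVore and Ron [4]. The box spline facts are classical [3]. Our cubature rule combines the tent transformation [6] with Fourier estimates used to count lattice points in rotated polyhedra [1,10]. The use of empty cells and of orthogonality between scales goes back to Roth [8]. The new ingredients are identity (6), by which a second sign pattern supplies one order of approximation at no cost, and the staircase test functions of Section 4.2.

Section 2 recalls the two models. Section 3 constructs the approximations, and Section 4 proves the lower bounds. Section 5 relates the rate to the ANOVA decomposition and compares the models. Section 6 gives conclusions and open questions.

*Notations.* The norm of $L^p$ on the unit cube is $\|\cdot\|_p$, with $1\le p\le\infty$. A $C^r$ function on the cube is the restriction of a compactly supported $C^r$ function on the whole space. The unit vectors are $e_i$, the derivative along $\xi$ is $\partial_\xi$, and $\partial_i=\partial_{e_i}$. We write $\partial_S=\prod_{i\in S}\partial_i$ and $\Delta_\xi F=F-F(\cdot-\xi)$. The indicator of a condition is $\mathbf 1[\cdot]$, and $\widehat F(\omega)=\int F(y)e^{-2\pi i\omega\cdot y}dy$. Positive constants $c,C$ may depend on the dimension and on $f$, but not on the size of the model. The symbol $\asymp$ denotes two-sided bounds with such constants.

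## 2 Review of the AHH model and the EHH neural network

An AHH model with $M$ basis functions is

$$g=\alpha_0+\sum_{m=1}^M\alpha_mB_m,\qquad\text{each }B_m\text{ of the form}\quad B(x)=\min_{1\le k\le K}\max\{0,s_k(x_{i_k}-\beta_k)\},\quad s_k=\pm1. \tag{1}$$

We allow arbitrary real weights and knots, and a variable may occur several times in a basis function. Let $E_M(f)_p$ be the infimum of $\|f-g\|_p$ over all models (1).

The superlevel sets of $B$ are boxes. Hence, on the cube,

$$B(x)=\int_0^T\prod_{i=1}^n\mathbf 1[a_i+t<x_i<b_i-t]\,dt, \tag{2}$$

where $a_i\in[-\infty,\infty)$, $b_i\in(-\infty,\infty]$, $T$ is finite, and the boxes are nonempty for $t<T$. One can take $T$ to be the maximum of $B$ on the cube. Fixing some variables gives a function of the same form in the remaining ones.

An EHH network [13] has source neurons $\max\{0,x_i-\beta\}$ with $\beta\in[0,1)$. Each further neuron is the minimum of two earlier neurons that have no variable in common. The output is a constant plus a weighted sum of all neurons. A network with $M$ neurons is thus a model (1) in which every $s_k$ equals $1$. The next lemma will turn our approximations into networks.

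**Lemma 1.** *Suppose that the variables of a basis function $B$ are distinct, and that only the hinge in $x_n$ may be decreasing. Then, on the cube, $B$ is the output of an EHH network with inputs $x_1,\dots,x_n,1-x_n$ and at most $4n^2$ neurons.*

**Proof.** After replacing $x_n$ by $1-x_n$ if necessary, we have $B(x)=\int_0^\infty\prod_{i\in S}\mathbf 1[x_i>\beta_i+t]\,dt$. Cut the range of integration at the positive numbers among the $-\beta_i$. On a resulting interval $(t_0,t_1)$, the factors with $\beta_i+t<0$ equal $1$ on the cube. Let $S'$ index the other factors.

If $S'$ is empty, the interval is bounded and contributes a constant. Otherwise it contributes $B^{t_0}-B^{t_1}$, where $B^t=\min_{i\in S'}\max\{0,x_i-\beta_i-t\}$ and $B^\infty=0$. We obtain at most $2n+1$ basis functions with nonnegative knots. Those having a knot $\ge1$ vanish on the cube, and each of the others takes at most $2n-1$ neurons. ∎

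## 3 Approximation ability of the AHH model

In this section the dimension is $d\ge2$. Put

$$u=(1,\dots,1,1),\qquad v=(1,\dots,1,-1),\qquad K_s(x)=\min_{1\le i\le d}\max\{0,s_ix_i\}.$$

An *element* is a translate of $K_u$ or $K_v$. Every element is an AHH basis function, and a positive dilate of an element is a multiple of an element.

### 3.1 Compactly supported combinations

Let $I_\xi$ be the uniform probability measure on the segment from $0$ to $\xi$. For continuous $F$,

$$(I_\xi*F)(x)=\int_0^1F(x-t\xi)\,dt,\qquad \partial_\xi(I_\xi*F)=\Delta_\xi F. \tag{3}$$

For $s\in\{u,v\}$, the measure $I_{e_1}*\dots*I_{e_d}*I_s$ has the density

$$H_s(x)=\int_0^1\mathbf 1\big[x-ts\in[0,1]^d\big]\,dt.$$

For almost every $t$,

$$\mathbf 1[0\le x_i-ts_i\le1]=s_i\big(\mathbf 1[s_ix_i>t]-\mathbf 1[s_i(x_i-1)>t]\big).$$

Also $\int_0^1\prod_i\mathbf 1[s_ix_i>t]\,dt=\Delta_sK_s(x)$. Therefore

$$H_s=\pm\Delta_{e_1}\cdots\Delta_{e_d}\Delta_sK_s. \tag{4}$$

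So $H_s$ is a compactly supported continuous PWL function, and it is a linear combination of at most $2^{d+1}$ elements.

### 3.2 Cubature for translates of a PWL function

An integral of such functions over $m$ parameters can be discretized efficiently, uniformly in $x$.

**Lemma 2.** *Let $H:\mathbb R^d\to\mathbb R$ be continuous, compactly supported and PWL with finitely many pieces. Let $A:\mathbb R^m\to\mathbb R^d$ be affine, $m\ge1$, and let $w$ be a polynomial. For every $N\ge1$ there are $y_1,\dots,y_N\in[0,1]^m$ and real numbers $c_1,\dots,c_N$ such that*

$$\sup_{x\in\mathbb R^d}\Big|\int_{[0,1]^m}w(y)H(x-Ay)\,dy-\sum_{k=1}^Nc_kH(x-Ay_k)\Big|\le CN^{-1-1/m},$$

*where $C$ is independent of $N$.*

**Proof.** Let $\tau$ apply the map $t\mapsto\operatorname{dist}(t,2\mathbb Z)$ to each coordinate. Choose $\chi\in C_c^\infty(\mathbb R^m)$ with $\sum_{k\in\mathbb Z^m}\chi(y+2k)=2^{-m}$. The integral in the statement equals $\int_{\mathbb R^m}G_x$, where

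$$G_x(y)=\chi(y)\,w(\tau y)\,H(x-A\tau y).$$

We may restrict $x$ to a bounded set, outside which $G_x=0$.

The function $G_x$ is Lipschitz, and its support lies in a fixed cube. This cube splits into a bounded number of convex polytopes, on each of which $G_x$ is $\chi$ times a polynomial with bounded degree and coefficients. The polytopes depend on $x$, but their facet normals belong to a finite set that does not. Hence the direction spaces of all their faces belong to a fixed finite family $\mathcal V$.

Let $P$ be such a face, with direction space $V$ of dimension $k$. Write $\pi_V$ for the orthogonal projection onto $V$. For smooth $F$ we claim that

$$\Big|\int_PF(y)e^{-2\pi i\omega\cdot y}dy\Big|\le C\sum_{V_1\subset\dots\subset V_k=V}\ \prod_{j=1}^k|\pi_{V_j}\omega|^{-1}. \tag{5}$$

The sum runs over chains in $\mathcal V$ with $\dim V_j=j$. The constant depends on bounds for finitely many derivatives of $F$, but not on $x$.

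We use induction on $k$, the case $k=0$ being trivial. The faces of $P$ supply at least one chain. If $|\pi_V\omega|\le1$, every product is at least $1$, and (5) follows. Otherwise, integrate by parts $k$ times along the unit vector parallel to $\pi_V\omega$. Each boundary term is an integral over a facet of $P$, multiplied by a factor at most $|\pi_V\omega|^{-1}$, and the induction hypothesis applies to it. The remaining integral is $O(|\pi_V\omega|^{-k})$, and every product in (5) is at least $|\pi_V\omega|^{-k}$. This proves (5).

Since $G_x$ is Lipschitz with compact support, one integration by parts over $\mathbb R^m$ along $\omega/|\omega|$ gains a factor $|\omega|^{-1}$ without boundary terms. Now apply (5) to the derivative on each polytope. For each chain, choose an orthonormal basis $\zeta_1,\dots,\zeta_m$ with $\zeta_j\in V_j$. We obtain

$$|\widehat{G_x}(\omega)|\le W(\omega):=C|\omega|^{-1}\sum_\zeta\prod_{j=1}^m|\zeta_j\cdot\omega|^{-1},$$

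where the sum is finite and $W$ does not depend on $x$.

The function $W$ is homogeneous of degree $-(m+1)$. Fix $\sigma$ with $m/(m+1)<\sigma<1$. Because $\sigma<1$, the function $W^\sigma$ is integrable on the unit sphere. For a uniformly random orthogonal matrix $U$, it follows that

$$\mathbb E\sum_{k\in\mathbb Z^m\setminus\{0\}}W(Uk)^\sigma=C\sum_{k\ne0}|k|^{-(m+1)\sigma}<\infty.$$

Fix $U$ for which the sum is finite. Then $\sum_{k\neq0}W(Uk)$ is finite as well.

For $0<h\le1$, the periodization of $G_x$ over $hU\mathbb Z^m$ is continuous and has absolutely summable Fourier coefficients. Poisson summation gives

$$\Big|h^m\sum_{k}G_x(hUk)-\int G_x\Big|\le\sum_{k\ne0}W(Uk/h)\le Ch^{m+1}.$$

Only $O(h^{-m})$ lattice points lie in the support of $\chi$. The nodes $\tau(hUk)$ and their weights do not depend on $x$. Taking $h\asymp N^{-1/m}$ proves the lemma for large $N$. For bounded $N$, zero weights suffice. ∎

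### 3.3 A box spline built from two sign patterns

Set $r=d+2$. Choose a rational hyperplane $\Pi$ through the origin that contains none of $e_1,\dots,e_d,u,v$. It meets the plane spanned by $u$ and $v$ in a line. Choose a basis $w_1,\dots,w_{d-1}$ of $\Pi$ consisting of integer vectors, with $w_1=\alpha u+\beta v$ on that line.

Let $\Xi$ be the list containing $e_1,\dots,e_d,u,v$ once each and every $w_i$ exactly $r$ times. It has the following property.

> **(P)** Every hyperplane through the origin misses at least $r$ members of $\Xi$.

Indeed, $\Pi$ misses the first $d+2$ members, and any other hyperplane misses some $w_i$.

Let $\Phi$ be the box spline of $\Xi$, that is, the density of the convolution of all $I_\xi$ with $\xi\in\Xi$. It is continuous and compactly supported, with integral $1$.

**Lemma 3.** *For every $N\ge1$ there is a linear combination $\Phi_N$ of at most $CN$ elements such that $\sup_{\mathbb R^d}|\Phi-\Phi_N|\le CN^{-d/(d-1)}$. All $\Phi_N$ are supported in one compact set.*

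**Proof.** Put $F=I_v*H_u=I_u*H_v$. By (3), the derivatives $\partial_uF$ and $\partial_vF$ are continuous, and

$$\partial_{w_1}F=H_*:=\alpha\Delta_uH_v+\beta\Delta_vH_u.$$

The convolution of $r$ copies of $I_{w_i}$ is the image of $b(t)\,dt$ under $t\mapsto tw_i$, where $b$ is the cardinal B-spline on $[0,r]$. Let $\bar b(t)=\int_t^rb$, so that $\bar b(0)=1$ and $\bar b(r)=0$. Integration by parts gives

$$\int_0^rb(t)F(x-tw_1)\,dt=\int_0^1H_u(x-tv)\,dt-\int_0^r\bar b(t)H_*(x-tw_1)\,dt, \tag{6}$$

in which the first term on the right is $F(x)$.

The function $\Phi$ is obtained from (6) by replacing $x$ with $x-\sum_{i=2}^{d-1}t_iw_i$ and integrating against $\prod_{i=2}^{d-1}b(t_i)$. Both $b$ and $\bar b$ are polynomials between consecutive integers. Thus $\Phi$ is a finite sum of integrals as in Lemma 2, with $m=d-1$ and $H\in\{H_u,H_*\}$.

Apply Lemma 2 to each integral. By (4), each resulting translate of $H$ uses a bounded number of elements. All translations lie in a fixed bounded set, which gives the common support. ∎

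**Remark 1.** The left side of (6) is by definition a two-parameter integral of translates of $H_u$, whereas the right side needs only one parameter. The price is the appearance of $H_v$. In this way the direction $v$ raises the number in (P) from $d+1$ to $d+2$ without raising the dimension of the cubature.

### 3.4 Multilevel construction

The integer translates of $\Phi$ may be linearly dependent. We therefore give the details of the usual multilevel expansion, with a dilation factor chosen to suit $\Xi$.

**Lemma 4.** *Let $q$ be a prime exceeding the absolute value of every $d\times d$ minor of $\Xi$. Every compactly supported $f\in C^r(\mathbb R^d)$ has a uniformly convergent expansion*

$$f(x)=\sum_{j\ge0}\sum_{k\in\mathbb Z^d}c_{jk}\Phi(q^jx-k),\qquad|c_{jk}|\le Cq^{-jr}.$$

**Proof.** Let $\mathcal P$ be the space of polynomials of degree less than $r$. By (P),

$$\widehat\Phi(\omega)=\prod_{\xi\in\Xi}\frac{1-e^{-2\pi i\xi\cdot\omega}}{2\pi i\,\xi\cdot\omega}$$

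vanishes to order at least $r$ at each nonzero integer point. Hence, for multi-indices $|\mu|<r$, the periodic function $\sum_k(x-k)^\mu\Phi(x-k)$ is constant. It follows that

$$\sum_kp(k)\Phi(x-k)=(\Phi*p)(x)\qquad(p\in\mathcal P). \tag{7}$$

The map $p\mapsto\Phi*p$ preserves the leading homogeneous part, so it is a bijection of $\mathcal P$. Its inverse $R$ commutes with translations.

Choose a finite linear combination $\Lambda$ of point evaluations such that $\Lambda p=(Rp)(0)$ on $\mathcal P$. Put

$$a_{jk}(f)=\Lambda\big[f(q^{-j}(k+\cdot))\big],\qquad Q_jf=\sum_ka_{jk}(f)\,\Phi(q^j\cdot-k).$$

For $p\in\mathcal P$, the sequence $k\mapsto a_{jk}(p)$ is a polynomial in $\mathcal P$, and $Q_jp=p$ by (7). Taylor's formula then shows that $Q_jf\to f$ uniformly.

Dividing each segment into $q$ equal parts gives $\Phi(x)=\sum_\nu\gamma_\nu\Phi(qx-\nu)$, where

$$\sum_{\nu\in\mathbb Z^d}\gamma_\nu e^{-2\pi i\nu\cdot\omega}=q^d\prod_{\xi\in\Xi}\frac1q\sum_{l=0}^{q-1}e^{-2\pi il\,\xi\cdot\omega}. \tag{8}$$

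Let $\eta\in\mathbb Z^d\setminus q\mathbb Z^d$. At $\omega=\eta/q$, the factor belonging to $\xi$ vanishes unless $q$ divides $\xi\cdot\eta$. Any $d$ members with $q\mid\xi\cdot\eta$ have a determinant divisible by $q$, which must be zero. These members therefore lie in a hyperplane. By (P), the function (8) vanishes to order at least $r$ at $\eta/q$.

Now expand the indicator of $\nu\equiv l\pmod q$ in the characters of $(\mathbb Z/q\mathbb Z)^d$. The zeros just found remove all nontrivial characters, and we obtain

$$\sum_kp(k)\gamma_{l-qk}=q^{-d}\sum_\nu\gamma_\nu\,p\Big(\frac{l-\nu}q\Big)\qquad(p\in\mathcal P,\ l\in\mathbb Z^d). \tag{9}$$

Define $c_{0l}=a_{0l}$, and $c_{jl}=a_{jl}-\sum_k\gamma_{l-qk}\,a_{j-1,k}$ for $j\ge1$. Then

$$Q_jf-Q_{j-1}f=\sum_lc_{jl}(f)\,\Phi(q^j\cdot-l).$$

For $p\in\mathcal P$ and $j\ge1$, the sequence $l\mapsto c_{jl}(p)$ is a polynomial in $\mathcal P$ by (9). Its series is $Q_jp-Q_{j-1}p=0$, so the sequence vanishes by (7) and bijectivity.

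Finally, $c_{jl}(f)$ is a combination of values of $f$ within distance $Cq^{-j}$ of $q^{-j}l$, with a bounded sum of absolute coefficients. Subtracting the Taylor polynomial at $q^{-j}l$ gives $|c_{jl}(f)|\le Cq^{-jr}$. ∎

**Theorem 1.** *Let $d\ge2$, $f\in C^{d+2}([0,1]^d)$ and $M\ge2$. There is a linear combination $g$ of at most $M$ elements such that*

$$\|f-g\|_\infty\le\begin{cases}CM^{-d/(d-1)},&d\ge3,\\ CM^{-2}(\log M)^3,&d=2.\end{cases}$$

*The elements can be chosen independently of $f$.*

**Proof.** Let $J$ be the largest integer with $q^{Jd}\le M$. In Lemma 4, discard the levels $j>J$ and all translates that vanish on the cube. At level $j\le J$ there remain $O(q^{jd})$ terms, in which we replace $\Phi$ by $\Phi_{N_j}$. Within one level the supports have bounded overlap, by Lemma 3. So we use at most $C\sum_{j\le J}q^{jd}N_j$ elements, and

$$\|f-g\|_\infty\le C\sum_{j=0}^Jq^{-j(d+2)}N_j^{-d/(d-1)}+CM^{-(d+2)/d}. \tag{10}$$

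The last term is admissible, since $(d+2)/d\ge d/(d-1)$.

For $d\ge3$, take $N_j=\lceil Mq^{-j(d+1/4)}\rceil$. The number of elements is at most $C\sum_{j\le J}(Mq^{-j/4}+q^{jd})=O(M)$. The sum in (10) is at most

$$M^{-d/(d-1)}\sum_{j\ge0}q^{-j(3d-8)/(4d-4)},$$

and this series converges.

For $d=2$, take $N_j=\lceil Mq^{-2j}/(J+1)\rceil$. Again $O(M)$ elements are used, and the sum in (10) is at most $(J+1)^3M^{-2}$.

To finish, divide $M$ by a constant depending only on $d$, and use $g=0$ for bounded $M$. Only the coefficients $c_{jk}$ depend on $f$. ∎

## 4 Lower bounds

### 4.1 Minima of unimodal functions

Call a continuous function on $[0,1]$ *unimodal* if all its superlevel sets are intervals. Monotone functions, constants and their minima are unimodal. Hence every model (1) has the form

$$g(x)=\alpha_0+\sum_{m=1}^M\alpha_m\min_{1\le i\le n}h_{mi}(x_i),\qquad h_{mi}\text{ unimodal}. \tag{11}$$

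The class (11) is much larger than (1), since each of its univariate functions may be chosen freely.

**Theorem 2.** *Let $2\le d\le n$ and $f\in C^d([0,1]^n)$. Suppose that $\partial_Sf\not\equiv0$ for some $S$ with $|S|=d$. Then every $g$ of the form (11) satisfies $\|f-g\|_1\ge cM^{-d/(d-1)}$.*

**Proof.** Take $S=\{1,\dots,d\}$. Choose a cube $Q$ of side $\ell$ on which $\partial_Sf$ has constant sign and modulus at least $\kappa>0$. Let $N$ be the least positive integer with $N^{d-1}\ge2^{d+1}dM$, and put $h=\ell/(N+1)$.

Let $Q_0$ consist of the points of $Q$ whose first $d$ coordinates are within $h$ of their smallest values in $Q$. For $x\in Q_0$, consider the grid

$$\Gamma_x=x+h\big(\{0,\dots,N\}^d\times\{0\}^{n-d}\big)\subset Q.$$

It has $N^d$ cells, indexed by $k\in\{0,\dots,N-1\}^d$. The *mixed difference* of a function on a cell is the alternating sum of its values at the $2^d$ corners.

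On $\Gamma_x$, each minimum in (11) is a linear combination of the indicators of its superlevel sets. These sets are nested boxes $\prod_i\{a_i,\dots,b_i\}$ of grid indices. The mixed difference of such an indicator can be nonzero on cell $k$ only if $k_i\in\{a_i-1,b_i\}$ for every $i$.

Fix one of these $2^d$ choices. As the box shrinks, each coordinate of $k$ moves monotonically, so at most $dN$ cells are visited. Thus $g$ has a nonzero mixed difference on at most $2^ddNM\le N^d/2$ cells.

On each other cell, the mixed difference of $f-g$ equals the integral of $\partial_Sf$ over the cell. Its modulus is at least $\kappa h^d$. Each grid point belongs to at most $2^d$ cells, so

$$\sum_{y\in\Gamma_x}|f(y)-g(y)|\ge2^{-d-1}\kappa(Nh)^d\ge2^{-d-1}\kappa(\ell/2)^d.$$

Integrate over $x\in Q_0$, which has volume $h^d\ell^{n-d}$. The translates of $Q_0$ by the grid vectors tile $Q$. Hence $\|f-g\|_1\ge ch^d$, and $h\asymp M^{-1/(d-1)}$. ∎

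### 4.2 The logarithm in two variables

For $d=2$, Theorems 1 and 2 differ by a logarithmic factor. We now show that such a factor must occur. Put

$$L=\partial_1\partial_2(\partial_1^2-\partial_2^2).$$

**Theorem 3.** *Let $f\in C^4([0,1]^2)$ with $Lf\not\equiv0$, and let $M\ge2$. If $g$ is a constant plus a linear combination of $M$ functions of the form (2), then*

$$\|f-g\|_2\ge cM^{-2}(\log M)^{3/2},$$

*where $c>0$ depends only on $Lf$.*

**Proof.** After passing to a subsquare, rescaling it and multiplying by a constant, we may assume that $Lf\ge1$ on $[0,1]^2$. It suffices to treat large $M$. Let $e=f-g$ on the square and $e=0$ outside it. Write $S(y,\rho)=y+[-\rho,\rho]^2$.

*Step 1: test functions that annihilate $g$.* Let $\theta\in C_c^\infty((0,1)^2)$. The integral of $L\theta$ over a box in (2) is a signed sum of the values of $(\partial_1^2-\partial_2^2)\theta$ at its finite corners. Each such corner has the form $y+ts$ with $s\in\{\pm1\}^2$. With $s'=(s_1,-s_2)$ we have $\partial_1^2-\partial_2^2=\partial_s\partial_{s'}$, so

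$$\int_0^T(\partial_1^2-\partial_2^2)\theta(y+ts)\,dt=\partial_{s'}\theta(y+Ts)-\partial_{s'}\theta(y).$$

Hence there is a set $V$ of at most $N=8M$ points such that $\int gL\theta=0$ whenever $\nabla\theta$ vanishes on $V$. For every such $\theta\ge0$,

$$\int\theta\le\int\theta\,Lf=\int f\,L\theta=\int e\,L\theta. \tag{12}$$

*Step 2: contours that avoid crowded places.* Put $\lambda=2^{15}$, $J=\lfloor\frac14\log_2N\rfloor$, and

$$\ell_j=2^{-J-j},\qquad\delta_j=\frac1{8\lambda N\ell_j},\qquad j=1,\dots,J.$$

Since $N\ell_j^2\ge1$, we have $\delta_j\le\ell_j$. For large $M$ we also have $J\ge2$ and $(J+2)\ell_j<1/4$.

Call $S(y,3\ell_j)$ *crowded* if it contains more than $\lambda N\ell_j^2$ points of $V$. For a level $j$ and a point $z$, define

$$z_k^\pm=z+\ell_j\big(k,\pm(J-|k|)\big),\qquad -J\le k\le J.$$

These points lie on the boundary of a diamond centred at $z$. Call $z$ *bad* for $j$ if some $S(z_k^\pm,3\ell_j)$ is crowded, and *good* otherwise.

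Select a maximal family of disjoint crowded squares $S(y_i,3\rho_i)$ greedily, in decreasing order of size. Here $\rho_i\in\{\ell_1,\dots,\ell_J\}$. Disjointness gives $\sum_i\rho_i^2\le1/\lambda$. Every crowded square of level $j$ meets a selected square with $\rho_i\ge\ell_j$, so its centre lies in $S(y_i,6\rho_i)$.

Each side of the diamond is covered by at most $1+J\ell_j/\rho_i$ squares of side $\rho_i$. Hence the set of $z$ for which some $z_k^\pm$ lies in $S(y_i,6\rho_i)$ has area at most $4(1+J\ell_j/\rho_i)(13\rho_i)^2$. Since $\sum_{j:\ell_j\le\rho_i}\ell_j\le2\rho_i$,

$$\sum_{j=1}^J\operatorname{area}\{z\text{ bad for }j\}\le676\sum_i\sum_{j:\ell_j\le\rho_i}(\rho_i^2+J\ell_j\rho_i)\le\frac{2028J}\lambda\le\frac J{16}.$$

Therefore, for at least $J/2$ levels, the good points of $[\frac14,\frac34]^2$ have area at least $1/8$. Call these levels *useful*.

*Step 3: a staircase along the contour.* Fix a useful level $j$, and write $\ell=\ell_j$ and $\delta=\delta_j$. Let $z=(a,b)\in[\frac14,\frac34]^2$ be good. We choose numbers

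$$X_k\in a+k\ell+[0,\ell]\quad(-J\le k\le J),\qquad Y_k^\pm\in b\pm\big((J-|k|)\ell+[0,\ell]\big)\quad(-J\le k<J).$$

Let $V_k$ be the part of $V$ in $S(z_k^+,3\ell)\cup S(z_k^-,3\ell)$. We require $X_k$ to differ by more than $\delta$ from the first coordinate of every point of $V_k$. We require the same of $Y_k^\pm$ for the second coordinates. In each interval this excludes a set of length at most $2\delta\cdot2\lambda N\ell^2=\ell/2$. Choose all the numbers independently and uniformly among their permitted values, and put

$$\Omega=\bigcup_{k=-J}^{J-1}[X_k,X_{k+1}]\times[Y_k^-,Y_k^+].$$

The rectangles with $|k|\le J/2$ have height at least $J\ell$ and total width at least $J\ell/2$. Thus $\operatorname{area}\Omega\ge J^2\ell^2/2$.

Every edge of $\partial\Omega$ lies, for some $k$, on a line $x_1=X_k$ or $x_2=Y_k^\pm$, and inside one of the squares $S(z_k^\pm,2\ell)$. A point of $V$ within distance $\delta$ of this edge, in the maximum norm, would belong to $V_k$. The choice of $X_k$ and $Y_k^\pm$ rules this out.

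Fix an even $\varphi\in C_c^\infty((-1,1)^2)$ with $\varphi\ge0$ and $\int\varphi=1$. Put $\psi=(\partial_1^2-\partial_2^2)\varphi$, and write $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$ and $\psi_\delta=\delta^{-2}\psi(\cdot/\delta)$. The function $\theta=\mathbf 1_\Omega*\varphi_\delta$ is supported in $(0,1)^2$ and is constant near each point of $V$. Moreover,

$$L\theta=\delta^{-2}\sum_y\pm\psi_\delta(\cdot-y),$$

where $y$ runs over the $8J$ corners of the rectangles. So (12) gives

$$\frac{J^2}{128\lambda^2N^2}=\frac{J^2\ell^2\delta^2}2\le\sum_y|(e*\psi_\delta)(y)|. \tag{13}$$

*Step 4: averaging and summation over the levels.* Each corner has probability density at most $4/\ell^2$ on a square $z+Q$, where $Q$ has side $\ell$ and does not depend on $z$. Take expectations in (13) and integrate over the good points $z\in[\frac14,\frac34]^2$. This yields

$$\frac18\cdot\frac{J^2}{128\lambda^2N^2}\le32J\,\|e*\psi_{\delta}\|_1\le32J\,\|e*\psi_{\delta}\|_{L^2(\mathbb R^2)}.$$

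Thus $\|e*\psi_{\delta_j}\|_{L^2(\mathbb R^2)}\ge cJ/N^2$ at every useful level.

The numbers $\delta_j$ form a geometric sequence with ratio $2$, and $|\widehat\psi(\omega)|\le C\min\{|\omega|^2,|\omega|^{-2}\}$. Hence $\sum_j|\widehat\psi(\delta_j\omega)|^2\le C$ for all $\omega$. By Plancherel's theorem,

$$C\|e\|_2^2\ge\sum_{j=1}^J\|e*\psi_{\delta_j}\|_{L^2(\mathbb R^2)}^2\ge\frac J2\cdot\frac{c^2J^2}{N^4}.$$

Since $N=8M$ and $J\asymp\log M$, the theorem follows. ∎

## 5 Consequences for the two models

### 5.1 ANOVA decomposition and the approximation rate

**Definition 1.** The *interaction order* of $f:[0,1]^n\to\mathbb R$ is the least $d$ such that $f$ is a sum of functions of at most $d$ variables each.

For $i<j$, write $L_{ij}=\partial_i\partial_j(\partial_i^2-\partial_j^2)$.

**Theorem 4.** *Let $f$ have interaction order $d$ and belong to $C^{\max\{d,2\}+2}([0,1]^n)$. Suppose that $f$ is not affine. The following hold for $M\ge2$.*

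1. *If $d\ge3$, then $E_M(f)_p\asymp M^{-d/(d-1)}$ for $1\le p\le\infty$.*
2. *If $d=2$ and some $L_{ij}f\not\equiv0$, then for $2\le p\le\infty$,*
$$cM^{-2}(\log M)^{3/2}\le E_M(f)_p\le CM^{-2}(\log M)^3.$$
3. *If $d\le2$ and all $L_{ij}f\equiv0$, then $E_M(f)_p\asymp M^{-2}$ for $1\le p\le\infty$. This case occurs exactly when $f$ is a sum of univariate $C^2$ functions of the $x_i$ and the $x_i\pm x_j$.*

**Proof.** Let $x_T$ be $x$ with the coordinates outside $T$ set to zero. The anchored ANOVA decomposition is

$$f=\sum_Sf_S,\qquad f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T).$$

The alternating sum annihilates every function that omits a variable of $S$. So $f_S=0$ for $|S|>d$, and by minimality $f_S\not\equiv0$ for some $S$ with $|S|=d$. For that set, $f_S$ is an integral of $\partial_Sf$ over a box, and hence $\partial_Sf\not\equiv0$.

Applying Theorem 1 to each $f_S$ gives the upper bounds in cases 1 and 2. Theorem 2 gives the lower bound in case 1. In case 2, the function $L_{ij}f=L_{ij}f_{\{i,j\}}$ depends only on $x_i$ and $x_j$. Theorem 3 therefore applies, with one constant, to every slice on which the other variables are fixed. Integrating the squared error over these variables gives the lower bound.

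Consider case 3. The function $F=\partial_i\partial_jf_{\{i,j\}}$ satisfies $(\partial_i^2-\partial_j^2)F=0$ on the square. Since the square is convex, $F=F_1(x_i+x_j)+F_2(x_i-x_j)$ with continuous $F_1,F_2$. Choose $G_1,G_2$ with $G_1''=F_1$ and $G_2''=-F_2$. Then $f_{\{i,j\}}-G_1(x_i+x_j)-G_2(x_i-x_j)$ has zero mixed derivative and is additive. Thus $f$ has the stated form. Conversely, a function of that form has $d\le2$ and is annihilated by every $L_{ij}$ in the sense of distributions.

Linear interpolation approximates each univariate summand within $O(M^{-2})$, using $O(M)$ hinges. A hinge in two variables is a difference of two AHH basis functions:

$$\max\{0,x_i\pm x_j-\beta\}=(x_i-\beta+A)-\min\{x_i-\beta+A,\ A\mp x_j\},$$

where $A$ is so large that both arguments of the minimum are positive on the cube. This proves the upper bound.

For the lower bound, choose a unit vector $\xi$ and a small cylinder parallel to $\xi$ on which $|\partial_\xi^2f|$ is bounded away from zero. Along a line, a basis function is the positive part of a minimum of at most $2n$ affine functions. It has at most $2n+1$ breakpoints. Divide each segment of the cylinder parallel to $\xi$ into $2(2n+1)M$ equal intervals. A model (1) is affine on at least half of them, and each such interval contributes at least $cM^{-3}$ to the integral of the absolute error. Fubini's theorem gives $E_M(f)_1\ge cM^{-2}$. ∎

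**Remark 2.** All three cases occur among monomials. The function $x_1x_2x_3$ has uniform error of order $M^{-3/2}$, and $x_1^2x_2^2$ has uniform error of order $M^{-2}$. For $x_1^3x_2$ the exponent is also $2$, but the error is not $O(M^{-2})$.

### 5.2 The effect of one reflected input on the EHH neural network

Put $D=\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)$. The first part below is the network form of Theorem 1. The second is an elementary empty-cell estimate, included for comparison.

**Corollary 1.** *Let $n\ge2$, $f\in C^{n+2}([0,1]^n)$ and $M\ge2$.*

1. *Some EHH network with inputs $x_1,\dots,x_n,1-x_n$ and at most $M$ neurons has uniform error $O(M^{-n/(n-1)})$ if $n\ge3$, and $O(M^{-2}(\log M)^3)$ if $n=2$. Its offsets and connections depend only on $n$ and $M$.*
2. *If $Df\not\equiv0$, as for $f=x_1^2x_2\cdots x_n$, then every EHH network with inputs $x_1,\dots,x_n$ and $M$ neurons has $L^1$ error at least $cM^{-(n+1)/n}$.*

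**Proof.** Part 1 follows from Theorem 1 with $d=n$ and Lemma 1.

For part 2, let $\theta\in C_c^\infty((0,1)^n)$. A neuron that omits a variable is orthogonal to $D\theta$. Any other neuron is $K_u(x-\beta)$, with $u=(1,\dots,1)$ and a knot vector $\beta$, and

$$\int K_u(x-\beta)D\theta(x)\,dx=(-1)^n\int_0^\infty\partial_u\theta(\beta+tu)\,dt=(-1)^{n+1}\theta(\beta).$$

Take a cube on which $Df$ is bounded away from zero, and divide it into $N^n$ equal subcubes, where $N=\lceil(2M)^{1/n}\rceil$. At least half of them have no knot vector in their interior. Let $\theta$ be the sum of rescaled copies of a fixed nonnegative bump of height $1$, one inside each of these subcubes. Then $\|D\theta\|_\infty\le CN^{n+1}$, and the network output $g$ satisfies

$$c\le\Big|\int\theta\,Df\Big|=\Big|\int(f-g)\,D\theta\Big|\le CN^{n+1}\|f-g\|_1.\qquad∎$$

Table 1 summarizes the comparison.

**Table 1.** Uniform error for $f\in C^{n+2}$ with $Df\not\equiv0$ and $n\ge3$.

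| Model with $M$ neurons or terms | Error |
|---|---|
| Grid interpolation used in [13] | $O(M^{-2/n})$ |
| Best EHH network on $x$ | at least $cM^{-(n+1)/n}$ |
| Best EHH network on $(x,1-x_n)$ | $\asymp M^{-n/(n-1)}$ |
| Best AHH model | $\asymp M^{-n/(n-1)}$ |
| Best model (11) with unimodal functions | $\asymp M^{-n/(n-1)}$ |

## 6 Conclusions

### 6.1 Conclusions

For a sufficiently smooth function that is not affine, the approximation exponent of the AHH model is determined by the interaction order $d$. It equals $d/(d-1)$ for $d\ge2$, and $2$ for additive functions. Discarding the decreasing hinges preserves universal approximation but can lower the exponent.

For a $C^{n+2}$ function of full interaction order $n\ge3$, one reflected regressor gives the EHH network the AHH rate. A fixed network structure suffices, so only the output weights have to be fitted. Further reflections, adaptive knots and trainable unimodal source activations can then improve only the constant.

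### 6.2 Future work

In case 2 of Theorem 4, the power of the logarithm is only shown to lie between $3/2$ and $3$, and it may depend on the norm. Our results are asymptotic in fixed dimension, and the constants have not been optimized. It also remains to be seen whether the training algorithms of [12,13] realize the gain from a reflected input at the model sizes used in identification.

## References

[1] L. Brandolini, L. Colzani and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik*, 35:253–275, 1997.

[2] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory*, 39:999–1013, 1993.

[3] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[4] R. DeVore and A. Ron. Approximation using scattered shifts of a multivariate function. *Transactions of the American Mathematical Society*, 362:6205–6229, 2010.

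[5] D. Dũng and C. A. Micchelli. Multivariate approximation by translates of the Korobov function on Smolyak grids. arXiv:1212.6160, 2012.

[6] F. J. Hickernell. Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In *Monte Carlo and Quasi-Monte Carlo Methods 2000*. Springer, 2002.

[7] P. Julián, A. Desages and O. Agamennoni. High-level canonical piecewise linear representation using a simplicial partition. *IEEE Transactions on Circuits and Systems I*, 46:463–480, 1999.

[8] K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[9] J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Applied and Computational Harmonic Analysis*, 58:1–26, 2022.

[10] M. Tarnopolska-Weiss. On the number of lattice points in a compact $n$-dimensional polyhedron. *Proceedings of the American Mathematical Society*, 74:124–127, 1979.

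[11] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory*, 51:4425–4431, 2005.

[12] J. Xu, X. Huang and S. Wang. Adaptive hinging hyperplanes and its applications in dynamic system identification. *Automatica*, 45:2325–2332, 2009.

[13] J. Xu, Q. Tao, Z. Li, X. Xi, J. A. K. Suykens and S. Wang. Efficient hinging hyperplanes neural network and its application in nonlinear system identification. arXiv:1905.06518, 2019.
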